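\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rd}[1]{\lfloor#1\rceil}

\title{Optimal depth and approximation rates of\\ measure-preserving neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measure-preserving neural networks such as NICE and RevNets are universal, but the known proofs use more and more coupling layers as the error decreases, and they give no rate. This paper determines the optimal order of the depth and the optimal exponent of the rate in every dimension $D\ge3$. Let $k$ be the size of the smaller of the two blocks of coordinates. The least depth at which all smooth embeddings of a cube with Jacobian determinant one can be approximated in the $C^r$-norm has exact order $r^k$. At a depth of this order, a target of class $C^m$ is approximated in the $C^r$-norm with $W$ weights to accuracy $O(W^{-\beta})$, for every $\beta<(m-r)/D$. No exponent above $(m-r)/D$ is possible at any fixed depth.
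\end{abstract}

\noindent\textbf{Keywords:} measure-preserving, coupling layers, depth, approximation rates

\section{Introduction}

Invertible neural networks are used for density estimation, for training with little memory and for learning dynamical systems. Two basic architectures, NICE \citep{nice} and RevNets \citep{revnet}, split the input into two blocks $x=(x_{\rm I},x_{\rm II})$ and compose the modules
\begin{equation}\label{eq:modules}
(x_{\rm I},x_{\rm II})\mapsto(x_{\rm I}+f(x_{\rm II}),\,x_{\rm II}),\qquad
(x_{\rm I},x_{\rm II})\mapsto(x_{\rm I},\,x_{\rm II}+f(x_{\rm I})).
\end{equation}
These networks have explicit inverses and preserve Lebesgue measure exactly.

Their qualitative theory is well developed. \citet{zjt} prove that they approximate bounded injective measure-preserving maps in $L^p$, and flows of divergence-free fields uniformly; see also \citet{vpnets}. They ask about uniform approximation of general differentiable targets. For single-coordinate shears, \citet[Lemma 2]{turaev} proves $C^r$-density among volume- and orientation-preserving diffeomorphisms of $\R^D$. All these arguments discretize a flow, so the number of modules tends to infinity with the accuracy.

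More is known for layers that may change volume. \citet{teshima}, \citet{lyu} and \citet{ishikawa} obtain universality by factoring the target into single-coordinate maps, whose number depends on the target. \citet{kmr} show that three affine couplings approximate distributions in the Wasserstein distance. \citet{lui} prove $C^1$ rates for spline couplings of the square at a depth that depends on the target. A spline coupling can imitate any monotone change of one coordinate, whereas the modules \eqref{eq:modules} only translate.

For unconstrained networks of fixed depth, the benchmark is the error $W^{-(m-r)/D}$ for $r$ derivatives of a $C^m$ function of $D$ variables, where $W$ is the number of weights \citep{gr}. Two questions arise for measure-preserving networks. How many modules are needed? Does the constraint lower the exponent? Derivatives matter in both questions, since scores of transported densities and stability of learned dynamics depend on them.

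This paper answers both questions for $D\ge3$. If the smaller block has $k$ coordinates, the depth needed for $C^r$ approximation has exact order $r^k$, whatever the target and the accuracy. At a depth of this order, every exponent below $(m-r)/D$ is achieved, and no fixed depth achieves an exponent above it.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their scope. The proofs occupy Section~\ref{sec:proofs}, and Section~\ref{sec:sum} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations and definitions}

\begin{itemize}
\item $U=[-1,1]^D$, $e_i$ is the $i$-th basis vector, and $x'=(x_2,\dots,x_D)$.
\item $J_F$ is the Jacobian matrix of $F$. Matrices carry the operator norm, and $\norm{F}_{C^r(K)}=\max_{|\alpha|\le r}\sup_K|\partial^\alpha F|$. Distance in $C^r(U)$ is written $\dist_r$.
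\item Products of maps are compositions. Smooth means $C^\infty$. Diffeomorphisms are smooth and orientation-preserving.
\item $C_0$ is an absolute constant, and $C$ is a constant that may depend on the data. Both may change from line to line.
\end{itemize}

\begin{definition}
$\mathcal V^m$ is the set of injective $C^m$ maps $\psi$ from a neighborhood of $U$ to $\R^D$ with $\det J_\psi=1$.
\end{definition}

Conjugation by dilations and translations preserves the form \eqref{eq:modules}, so $U$ may be replaced by any cube.

\subsection{Measure-preserving neural networks}

As in \citet{zjt}, fix $2\le s\le D$ and let $x_{\rm I}=(x_1,\dots,x_{s-1})$ and $x_{\rm II}=(x_s,\dots,x_D)$. There is no padding and no reshuffling. The block sizes are
\[
k=\min(s-1,\,D-s+1),\qquad d=D-k .
\]
The function $f$ in \eqref{eq:modules} is the \emph{control} of the module, and the number of modules is the \emph{depth}. Fix an integer $r\ge0$. We use two classes of networks.
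\begin{itemize}
\item $\Psi_N$ consists of the compositions of at most $N$ modules with arbitrary $C^r$ controls.
\item $\Psi_{N,L,W}\subset\Psi_N$ consists of those whose controls are feed-forward networks with at most $L$ hidden layers and, in total, at most $W$ nonzero weights and biases. The activation is $\sigma(t)=\max(0,t)^p$, for a fixed integer $p\ge\max(2,r+1)$.
\end{itemize}

\begin{definition}
$N_r(D,s)$ is the least $N$ such that $\dist_r(\psi,\Psi_N)=0$ for all $\psi\in\mathcal V^\infty$.
\end{definition}

Composition is continuous for $C^r$ convergence on compact sets. Hence $N_r(D,s)$ does not change if the controls are restricted to a family that is dense in this sense, such as sigmoid networks with one hidden layer \citep{hornik}.

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:upper}
Let $D\ge3$, $r\ge0$ and $N\ge C_0D^7\binom{r+k}{k}$. Let $m\ge\max(2,r+1)$ be an integer, $\psi\in\mathcal V^m$ and $0<\beta<(m-r)/D$. Then there are $L$ and $C$ such that
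\[
\dist_r(\psi,\Psi_{N,L,W})\le C\,W^{-\beta}\qquad\text{for all }W\ge1 .
\]
\end{theorem}

The depth $N$ does not depend on $\psi$, $m$, $\beta$ or $W$. Its growth in $r$ and the exponent are both optimal.

\begin{theorem}\label{thm:lower}
Let $D\ge2$ and $r\ge0$.
\begin{enumerate}
\item[(i)] If $N<\binom{D+r}{r}/\binom{d+r}{r}$, then the time-one map $\psi$ of almost every small divergence-free polynomial vector field of degree at most $r$ satisfies $\dist_r(\psi,\Psi_N)>0$.
\item[(ii)] For every integer $m>r$ there is $\psi\in\mathcal V^m$ such that, for all $N$, $L$ and $\beta>(m-r)/D$,
\[
\limsup_{W\to\infty}W^{\beta}\,\dist_r(\psi,\Psi_{N,L,W})=\infty .
\]
\end{enumerate}
\end{theorem}

Since $\binom{D+r}{r}/\binom{d+r}{r}=\prod_{i=d+1}^D(1+r/i)$ and $\binom{r+k}{k}=\prod_{i=1}^k(1+r/i)$, the two theorems give the following law.

\begin{corollary}\label{cor:law}
For $D\ge3$, $2\le s\le D$ and $r\ge0$,
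\[
(1+r/D)^k\le N_r(D,s)\le C_0D^7(1+r)^k .
\]
In particular, no single depth is universal for all $r$.
\end{corollary}

\section{Discussions}\label{sec:disc}

\subsection{The choice of architecture}

At unlimited depth, all splittings $s$ have the same approximation power \citep{zjt}. Corollary~\ref{cor:law} separates them. A block of one coordinate needs depth linear in $r$, while the usual balanced splitting needs depth of order $r^{\lfloor D/2\rfloor}$.

The same law holds for the affine modules of RealNVP \citep{realnvp}. Such a module also multiplies each updated coordinate by a positive function of the other block.

\begin{corollary}
For $D\ge3$, the least number of affine modules with $C^r$ controls that approximates every compactly supported diffeomorphism of $\R^D$ in $C^r(U)$ lies between $\frac12(1+r/D)^k$ and $C_0D^7(1+r)^k$.
\end{corollary}

\begin{proof}
An affine module has twice as many control functions as an additive one, so the count in the proof of Theorem~\ref{thm:lower}(i) gives the lower bound. (The vector fields there can be cut off far from $U$.)

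By \citet[Lemma 1]{turaev}, a compactly supported diffeomorphism is the composition of four maps: $x_D\mapsto e^{Kx_D}$ for some $K>0$, a volume-preserving diffeomorphism of $\{x_D>0\}$, $x_D\mapsto\ln x_D$, and a volume-preserving diffeomorphism of $\R^D$. On a compact set, a map $x_D\mapsto h(x_D)$ with $h'>0$ is the affine module $x_1\mapsto h'(x_D)x_1$ followed by a volume-preserving diffeomorphism. So $4N_r(D,s)+2$ modules suffice.
\end{proof}

\subsection{Scope of the results}

The restriction $D\ge3$ is necessary because of winding numbers. In the plane, a module keeps one coordinate of the difference of two points, so it turns this difference by less than $\pi$. For a network $F$ of depth $N$, the angle from $x$ to $F(x)-F(0)$ therefore has a continuous determination bounded by $\pi N$. For the twist $\zeta\mapsto e^{i\omega|\zeta|^2}\zeta$ this angle varies by $3\omega/4$ along $[\frac12,1]$. Uniform approximation thus requires $2\pi N\ge3\omega/4$.

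The theorems concern approximation only. For $r\ge1$ the Jacobian of the whole network converges to that of the target, but the individual modules in the construction have large Lipschitz constants. Nothing is claimed about training.

\section{Proofs}\label{sec:proofs}

Let $D\ge3$, so that $d\ge2$, until Section~\ref{sec:lower}. The proof of Theorem~\ref{thm:upper} first reduces the target to boundedly many volume-preserving maps that move two coordinates each. Such a map still depends on $D$ variables, while a control reads at most $d$. We expand it to order $r$ in the remaining $k$ variables. Each of the $\binom{r+k}{k}$ monomials then costs a bounded number of modules, shared by all points of expansion.

Several ingredients are classical: the graph-exchange trick of \citet{klee}, the triangular volume correction of \citet{knothe}, the shifted families of cubes of \citet{kolm}, the use of a displacing map \citep{bip}, the braiding of curves \citep{alex,morton}, and a mollifier estimate in the manner of \citet{cet}. The reduction to two moving coordinates is a counterpart for maps of the splitting of vector fields by \citet{fs}.

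\subsection{Properties of measure-preserving neural networks}

An \emph{elementary shear} is a map $x\mapsto x+f(x_I)e_i$, where $I$ is a set of at most $d$ indices and $i\notin I$. This class is invariant under permutations of the coordinates. A diffeomorphism is \emph{axial} in direction $i$ if it changes only the $i$-th coordinate.

\begin{lemma}\label{lem:seven}
An elementary shear is a product of seven modules. Six are linear, and the control of the seventh is $f$, up to signs and the placement of coordinates.
\end{lemma}

\begin{proof}
We use the identity
\begin{equation}\label{eq:swap}
\begin{pmatrix}0&\epsilon\\-1/\epsilon&0\end{pmatrix}
=\begin{pmatrix}1&\epsilon\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-1/\epsilon&1\end{pmatrix}
\begin{pmatrix}1&\epsilon\\0&1\end{pmatrix}.
\end{equation}
With $\epsilon=1$, it shows that three linear modules exchange, up to sign, any number of coordinates of one block with as many of the other. Enlarge $I$ to $d$ indices different from $i$, and conjugate by the exchange that moves $I$ onto a block of size $d$.
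\end{proof}

The \emph{lift} of a diffeomorphism $A$ of $\R^d$ is the map $(v,z)\mapsto(A(v),z/\det J_A(v))$, where $z=x_{d+1}$ and any further coordinates are unchanged. Lifting respects composition, and the lift of a volume-preserving $A$ is $A\times\id$.

\begin{lemma}\label{lem:klee}
Let $A$ be axial in direction $i$ on $\R^d$, and let $h$ and $\bar h$ be the $i$-th components of $A$ and $A^{-1}$. For $\epsilon>0$, the map
\begin{equation}\label{eq:klee}
(v,z)\mapsto\Big(A(v)+\epsilon ze_i,\ z\int_0^1\partial_i\bar h\big(A(v)+t\epsilon ze_i\big)\,dt\Big)
\end{equation}
is a product of five elementary shears. At $\epsilon=0$ it is the lift of $A$.
\end{lemma}

\begin{proof}
Add $h(v)/\epsilon$ to $z$. Next subtract $\bar h(v_1,\dots,v_{i-1},\epsilon z,v_{i+1},\dots,v_d)$ from $v_i$. In terms of the original variables, the $i$-th coordinate is now $\bar h(A(v))-\bar h(A(v)+\epsilon ze_i)$. Finally apply \eqref{eq:swap} to $(v_i,z)$.
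\end{proof}

We also need a covering of $\R^q$. For $c=0,\dots,q$, the \emph{cubes of color $c$} are the open cubes with half-side $\frac12-\frac1{4(q+1)}$ and centers in $\Z^q+\frac c{q+1}\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Cubes of one color have disjoint closures. Each coordinate of a point rules out at most one color, so the cubes cover $\R^q$. Fix a smooth $\Z^q$-periodic partition of unity $\chi_0,\dots,\chi_q$, with $\chi_c$ supported in the cubes of color $c$. Fix also smooth periodic maps $\nu_c$ such that, on each cube of color $c$, $y-\nu_c(y)$ is its center. Scaling by $\delta$ gives the covering of \emph{mesh} $\delta$.

\subsection{Factorization into axial maps}

Let $\ell(\phi,K)$ be the least number of axial maps whose product equals $\phi$ near the compact set $K$. For a diffeomorphism $\Theta$ of $\R^D$, put $\ell(\Theta)=\sup_K\ell(\Theta,K)$. This quantity is subadditive under composition and invariant under inversion.

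\begin{proposition}\label{prop:axial}
If $\phi$ is a smooth orientation-preserving embedding of a neighborhood of a closed cube $K$, then $\ell(\phi,K)\le C_0D^6$.
\end{proposition}

We prove this first near arcs, and then pass from arcs to cubes.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Near a compact set, an axial map agrees with a compactly supported axial map.
\item[(ii)] Affine diffeomorphisms satisfy $\ell\le C_0D^2$.
\item[(iii)] If $\phi$ is smooth and $\norm{J_\phi-I}\le\frac12$ on $\R^D$, then $\phi$ is a product of $D$ axial maps.
\item[(iv)] If a smooth $\phi$ fixes a compact set $K$ pointwise and $\norm{J_\phi-I}\le\frac1{20}$ on $K$, then $\ell(\phi,K)\le D$.
\item[(v)] If $\Theta$ is a diffeomorphism and $K$ is compact, then $\ell(\Theta,P)\le C_0D^2$ for all sufficiently small closed cubes $P$ that meet $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), cut off the vector field that generates the straight-line isotopy from the identity. Part (ii) is Gaussian elimination. For (iii), the maps $\phi^{(i)}=(\phi_1,\dots,\phi_i,x_{i+1},\dots,x_D)$ differ from the identity by contractions. So they are diffeomorphisms, and $\phi^{(i)}(\phi^{(i-1)})^{-1}$ is axial.

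For (iv), on a small $\eta$-neighborhood of $K$ we have $\norm{J_\phi-I}\le\frac1{10}$ and $|\phi-\id|\le\frac\eta{10}$. Multiply $\phi-\id$ by a cutoff with gradient at most $3/\eta$, and use (iii). For (v), divide $\Theta$ by its affine part at the center of $P$, cut off on the doubled cube in the same way, and use (ii) and (iii).
\end{proof}

Below, $\Sigma=I\times Z$, where $I$ is a compact interval and $Z\subset\R^{D-1}\setminus\{0\}$ is finite.

\begin{lemma}\label{lem:arcs}
Let $\Theta$ be a diffeomorphism. If some linear projection $\R^D\to\R^{D-1}$ embeds $\Theta(\Sigma)$, then $\ell(\Theta,\Sigma)\le C_0D^2$.
\end{lemma}

\begin{proof}
We may compose $\Theta$ on either side with $C_0D^2$ axial maps. Adding a function of $x'$ to $x_1$ gives the segments of $\Sigma$ disjoint ranges of $x_1$. Subtracting a function of $x_1$ from $x'$ then moves them onto $J\times\{0\}$, where $J\subset(0,\infty)$ is a finite union of compact intervals.

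After a rotation, the image is a curve $t\mapsto(\gamma_1(t),\hat\gamma(t))$ in which $\hat\gamma:J\to\R^{D-1}$ is an embedding. Choose a smooth $f$ with $f(\hat\gamma(t))=t-\gamma_1(t)$. Add $f(x')$ to $x_1$, and then subtract $\hat\gamma(x_1)$ from $x'$. We may thus assume that $\Theta$ fixes $J\times\{0\}$ pointwise. There
\[
J_\Theta(t,0)=\begin{pmatrix}1&b(t)\\0&B(t)\end{pmatrix},\qquad\det B(t)>0 .
\]
Call $B$ the normal derivative. It is multiplicative on maps that fix $J\times\{0\}$.

After an arbitrarily small uniform perturbation, $B(t)$ is the product of at most $D^2$ rotations of coordinate planes, with smooth angles, and a triangular matrix with positive diagonal. Indeed, at each step of Givens elimination the two relevant entries form a plane curve. A small perturbation makes it avoid the origin, so that it has a smooth polar angle. A triangular factor $B_0$ with positive diagonal is the normal derivative of $(t,y)\mapsto(t,B_0(t)y)$, a product of at most $D-1$ axial maps.

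We claim that a rotation with an arbitrary smooth angle is the normal derivative of a product of $C_0$ axial maps. Identify its plane with $\mathbb C$. For a smooth function $\vartheta$, put $c(t)=te^{i\vartheta(t)}$ and apply in turn
\[
(t,\xi)\mapsto(t,\xi+c(t)),\qquad(t,\xi)\mapsto(2|\xi|-t,\bar\xi),\qquad(t,\xi)\mapsto(t,\xi-\overline{c(t)}),
\]
with $|\xi|$ smoothed near $0$. The middle map is a shear followed by a half-turn, so the composition is a product of $C_0$ axial maps. It fixes $J\times\{0\}$, and its normal derivative is $\xi\mapsto\bar\xi-2\,\overline{c'(t)}\operatorname{Re}(e^{-i\vartheta}\xi)$. If $R_\vartheta$ denotes rotation by $\vartheta$, this is
\[
R_{\pi-2\vartheta}\,Y,\qquad Y=R_\vartheta\begin{pmatrix}1&0\\-2t\vartheta'&1\end{pmatrix}R_{-\vartheta}.
\]
The matrix $Y$ has no negative eigenvalue, so its first column has a polar angle $\eta\in(-\pi,\pi)$. Hence $Y$ is $R_\eta$ times a triangular matrix with positive diagonal. Moreover, $R_\eta$ is a product of three unipotent triangular matrices, with off-diagonal entries $-\tan\frac\eta2$, $\sin\eta$ and $-\tan\frac\eta2$. So $Y$ can be cancelled by $C_0$ axial maps. Since $\vartheta$ is arbitrary, the claim follows.

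We may now assume $\norm{B-I}\le\frac1{20}$. Precompose with $(t,y)\mapsto(t-\chi(y)b(t)y,\,y)$, where $b$ is extended with compact support and $\chi=1$ near $0$. This map is axial if the support of $\chi$ is small, and it removes $b$. Lemma~\ref{lem:basic}(iv) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:tubes}
Let $\Theta$ be a diffeomorphism that is the identity for large $|x_1|$. If $\ell(\Theta,\Sigma)\le M$ for all $\Sigma$, then $\ell(\Theta)\le2DM+C_0D^6$.
\end{lemma}

\begin{proof}
We repeatedly use that a conjugate $\Theta S\Theta^{-1}$ depends only on the restriction of $\Theta$ to the support of $S$.

\emph{Step 1: cutting a translation into tubes.} Fix a compact $K$, and choose $\Lambda$ with $\Theta=\id$ near $K-\Lambda e_1$. Let $\tau^t$ be a flow on $\R$, supported in a compact interval $I$, such that $\tau^1$ is translation by $\Lambda$ near the $x_1$-range of $K-\Lambda e_1$. Take the partition of unity of mesh $\delta<1$ on $\R^{D-1}$, shifted so that $0$ is not a center. Multiply it by a fixed cutoff equal to $1$ near the projection of $K$, and call the result $\tilde\chi_0,\dots,\tilde\chi_{D-1}$. Put $S_c(x)=(\tau^{\tilde\chi_c(x')}(x_1),x')$. Then
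\[
\Theta(x)=\Big(\prod_c\Theta S_c\Theta^{-1}\Big)(x-\Lambda e_1)\qquad\text{near }K .
\]
It suffices to prove $\ell(\Theta S_c\Theta^{-1})\le2M+C_0D^5$ for small $\delta$.

\emph{Step 2: making the tubes thin.} Let $Z$ be the set of centers of the cubes of color $c$ that meet the support of $\tilde\chi_c$. Let $V$ be a product of $M$ axial maps that equals $\Theta$ on a neighborhood $\mathcal N$ of $I\times Z$.

For $j\ge2$, choose a smooth $\delta$-periodic field $\omega_j(x_j)e_j$. We require that it vanish near the midpoints between consecutive center coordinates, and that it attract the $j$-th side of each closed cube to its center. Let $E_j$ be its time-$\lambda$ map, and $E=E_2\cdots E_D$. For large $\lambda$, the axial map $S'=ES_cE^{-1}$ is supported in $\mathcal N$. So $\Theta S'\Theta^{-1}=VS'V^{-1}$.

Let $K'$ be a cube, independent of $\delta$, that contains the supports of all $S_c$ with a margin of $1$ in each coordinate. If $\tilde E_j$ is a diffeomorphism equal to $E_j$ on $K'$, and $\tilde E=\tilde E_2\cdots\tilde E_D$, then
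\[
\Theta S_c\Theta^{-1}=(\Theta\tilde E\Theta^{-1})^{-1}\,VS'V^{-1}\,(\Theta\tilde E\Theta^{-1}).
\]
It remains to find such $\tilde E_j$ with $\ell(\Theta\tilde E_j\Theta^{-1})\le C_0D^4$.

\emph{Step 3: localizing the contraction.} Let $K''$ be the closed unit neighborhood of $K'$. Before choosing $\delta$, cover $\Theta(K'')$ by finitely many cubes $P$ from a covering of $\R^D$ with $D+1$ colors. By Lemma~\ref{lem:basic}(v), a small mesh ensures $\ell(\Theta^{-1},\overline P)\le C_0D^2$. Choose $\kappa_P\in C_c^\infty(\Theta^{-1}(P))$ with sum $1$ on $K''$.

Let $\pi(x)$ be $x$ with $x_j$ replaced by the nearest center coordinate. The fields $\kappa_P(\pi(x))\,\omega_j(x_j)e_j$ are smooth, because $\omega_j$ vanishes near the jumps of $\pi$. They commute, because $\pi$ is constant along their orbits. For small $\delta$ they are compactly supported in $\Theta^{-1}(P)$. Their time-$\lambda$ maps $A_P$ are axial, and $\tilde E_j=\prod_PA_P$ equals $E_j$ on $K'$.

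Let $F$ be a product of $C_0D^2$ compactly supported axial maps that equals $\Theta^{-1}$ on $P$. Then $\Theta A_P\Theta^{-1}=F^{-1}A_PF$ on all of $\R^D$, and this map is compactly supported in $P$. Conjugate every factor by a coordinatewise diffeomorphism $\R^D\to P$ that is the identity on this support. The product is unchanged, and the factors become axial maps supported in $P$. After inserting identities, there are $C_0D^3$ factors whose directions run cyclically through $1,\dots,D$. For cubes of one color, corresponding factors have disjoint supports and merge into one axial map. The $D+1$ colors give $C_0D^4$ factors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:axial}]
Center $K$ at $0$. The embeddings $(\phi(tx)-\phi(0))/t$ and the connectedness of the group of affine diffeomorphisms give an isotopy from the inclusion to $\phi$. Cutting off its generating field extends $\phi$, from a neighborhood of $K$, to a compactly supported diffeomorphism $\Theta$.

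If $D\ge4$, the secant and tangent directions of $\Theta(\Sigma)$ form a null set. So a generic projection embeds $\Theta(\Sigma)$, and Lemmas~\ref{lem:arcs} and~\ref{lem:tubes} apply.

Let $D=3$, and write $\zeta=x_2+ix_3$. By the same lemmas, it suffices to move the arcs $\Theta(\Sigma)$ into a plane by a diffeomorphism with $\ell\le C_0$.

\emph{Step 1: two classes of maps with $\ell\le C_0$.} These are
\begin{enumerate}
\item[(a)] the maps $(g(x_1,x_2),x_3)$, where $g$ is a compactly supported diffeomorphism of $\R^2$;
\item[(b)] the diffeomorphisms that are compactly supported in $\{\zeta\ne0\}$ and preserve $\arg\zeta$.
\end{enumerate}
Such a map sends any $\Sigma$ into finitely many planes or half-planes parallel to $e_1$. The parts in different ones have disjoint compact projections to the $\zeta$-plane. Adding a function of $\zeta$ to $x_1$ therefore translates these parts to disjoint ranges of $x_1$. They are then embedded by the projection along any direction of the $\zeta$-plane that is transverse to all the planes. Lemmas~\ref{lem:arcs} and~\ref{lem:tubes} give $\ell\le C_0$.

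\emph{Step 2: winding the arcs around the $x_1$-axis.} After a generic rotation, the projection of the arcs to the $(x_1,x_2)$-plane is an immersion. Its only multiple points are finitely many transverse double points, none at an endpoint. Mark their preimages, and choose a point between any two consecutive marked points of an arc.

A map of type (a) moves the chosen points to $\{x_2=0\}$ so that the arcs cross this plane transversally there. After a small generic translation, $x_2$ has only simple zeros on the arcs, none at a marked point or an endpoint. Each component of $\{x_2\neq0\}$ on the arcs contains at most one marked point.

On each arc we can therefore choose a smooth $\varphi$ with $\varphi'>0$ such that $\cos\varphi$ has the same zeros and signs as $x_2$, and $\tan\varphi=x_3/x_2$ at the marked points. Then $\rho=x_2/\cos\varphi$ is smooth and positive. The function $\rho\sin\varphi-x_3$ vanishes at the marked points. As the double points are transverse, it is the restriction of a smooth function $f(x_1,x_2)$. After adding $f$ to $x_3$, we have $\zeta=\rho e^{i\varphi}$ on the arcs. So they can be parametrized as $\gamma_j:[a_j,b_j]\to\R^3$, $1\le j\le q$, with $\arg\zeta(\gamma_j(t))=t$ modulo $2\pi$.

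\emph{Step 3: sliding.} Extend the $\gamma_j$ to disjoint embedded curves in $\{\zeta\ne0\}$, defined on $[a_j,\infty)$ and still with argument $t$, such that $x_1=0$ and $\zeta=(t+j/q)e^{it}$ for large $t$. Generic connecting pieces achieve this. Indeed, $\gamma_j(t)=\gamma_{j'}(t')$ forces $t-t'\in2\pi\Z$, and then consists of two equations in one unknown.

Choose $\lambda\in2\pi\Z$ so large that every $\gamma_j([a_j,b_j]+\lambda)$ lies in $\{x_1=0\}$. A partition of unity gives a vector field that equals $\dot\gamma_j$ on $\gamma_j([a_j,b_j+\lambda])$, increases $\arg\zeta$ at unit speed, and is the rotation field outside a compact subset of $\{\zeta\ne0\}$. Its time-$\lambda$ map is of type (b) and sends $\gamma_j(t)$ to $\gamma_j(t+\lambda)$. So it moves the arcs into a plane.
\end{proof}

\subsection{Families of maps and network size}

From here to the end of Section~\ref{sec:upper}, maps depend on a large integer $n$, which we usually omit. Constants, exponents and objects called \emph{fixed} do not depend on $n$.

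\begin{definition}
A family $f$ of smooth maps between Euclidean spaces is
\begin{itemize}
\item \emph{tame} if, for some $a$, $\norm f_{C^j(K)}\le C_{K,j}\,n^{a+j}$ for all compact $K$ and all $j$;
\item \emph{regular} if $\norm f_{C^j(K)}\le C_{K,j}\,n^{j-1}$ for all compact $K$ and all $j\ge1$;
\item \emph{cheap} if it is a composition of a fixed number of maps of two kinds, in fixed dimensions: affine maps with coefficients bounded by a power of $n$, and maps $y\mapsto(y,g(y_I))$, where $|I|\le D$ and $g$ is tame and supported in a fixed compact set.
\end{itemize}
A family of diffeomorphisms is called regular if the inverse family is regular too.
\end{definition}

Regularity of a map says that $f$ is locally bounded and that the derivatives of positive order of $nf(\cdot/n)$ are bounded on $nK$. By the chain rule, compositions and fixed smooth functions of regular families are regular. So is the inverse of a regular map, provided that the inverse and its Jacobian are locally bounded uniformly in $n$.

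Regular families are tame. Tame families are closed under sums, products and differentiation, and they become regular after division by a large power of $n$. Both classes are closed under integration in one variable.

\begin{lemma}\label{lem:size}
\begin{enumerate}
\item[(i)] Let $F_1,\dots,F_M$ be a fixed number of smooth families. Let $K_0,\dots,K_M$ be sets, possibly depending on $n$, such that $K_i$ contains the unit neighborhood of $F_i(K_{i-1})$. Suppose that the derivatives of $F_i$ of orders $1,\dots,r+1$ are bounded on $K_{i-1}$ by a power of $n$. For each $a$ there is $a'$ such that changing every $F_i$ by at most $n^{-a'}$ in $C^r(K_{i-1})$ changes $F_M\cdots F_1$ by at most $n^{-a}$ in $C^r(K_0)$.
\item[(ii)] For each positive integer $a$, a fixed smooth $\Z^q$-periodic function with $2q\le D$ agrees with a cheap family on $[-n^a,n^a]^q$.
\item[(iii)] For each $a$ and $\theta>0$, a cheap family is within $n^{-a}$, in the $C^r$-norm on the whole space, of a network with a fixed number of layers and $O(n^{D(1+\theta)})$ nonzero weights.
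\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by induction on $M$ from the chain rule and the mean value theorem.

For (ii), $e^{2\pi it/n^a}$ is a fixed compactly supported smooth function of $t/n^a$ on the given interval. The map $z\mapsto(z/|z|)^n$, cut off outside an annulus around the unit circle, is tame. Applying it $a$ times gives $e^{2\pi it}$. A periodic function is a fixed compactly supported smooth function of $q$ such exponentials.

For (iii), note that $t^p=\sigma(t)+(-1)^p\sigma(-t)$, and that translates of $t^p$ span all polynomials of degree at most $p$. So the identity and multiplication are computed exactly by networks of bounded size. The same holds for the cardinal B-spline of degree $p$, which is a combination of translates of $\sigma$, and for its tensor power $B\in C^r$.

By (i), it suffices to treat a tame $g$ on $\R^q$, $q\le D$, with fixed compact support. Put $h=n^{-1-\theta}$, and let $P_z$ be the Taylor polynomial of $g$ of degree $j-1$ at $hz$. The sum $\sum_{z\in\Z^q}B(y/h-z)P_z(y)$ has $O(h^{-D})$ nonzero terms, each computed by a network of bounded size. The translates of $B$ form a partition of unity. So the sum differs from $g$ in $C^r$ by at most
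\[
Ch^{j-r}\norm g_{C^j}\le Cn^{b+r(1+\theta)-\theta j},
\]
where $b$ does not depend on $j$. Take $j$ large.
\end{proof}

A family $F$ of maps of $\R^D$ has \emph{cost} at most $M$ if the following holds. For every compact $K$ and every $a$, some product of $M$ elementary shears with cheap functions is within $n^{-a}$ of $F$ in $C^r(K)$ for large $n$. By Lemma~\ref{lem:size}(i), cost is subadditive under composition of regular families.

\subsection{Approximation results for planar maps}

\begin{definition}
A family $G$ is \emph{planar} if $\det J_G=1$ and $G=B_3B_2B_1$, where each $B_i$ is a regular axial diffeomorphism in direction $1$ or $2$ and is the identity when $|x_2|$ exceeds a fixed constant.
\end{definition}

For a density $\rho$, the Knothe map
\[
\mathcal R[\rho](x)=\Big(\int_0^{x_1}\rho(t,x')\,dt,\ x'\Big)
\]
has Jacobian determinant $\rho$. Suppose that $\rho$ is regular, bounded below by a fixed positive constant, and equal to $1$ outside a fixed compact set. Then $\mathcal R[\rho]$ is a regular axial diffeomorphism, and it is the identity for large $|x'|$.

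Write $x=(v,w)\in\R^d\times\R^k$. A planar family has the form $G(v,w)=(G_w(v),w)$. Let $T_t$ and $S_t$ be the translations by $te_1$ and $te_2$. The next lemma is a Taylor formula in which the increment of $w$ enters only through translations.

\begin{lemma}\label{lem:taylor}
Let $G$ be planar, and let $\Omega$ be a fixed open cube centered at $0$. For the multi-indices $\alpha\in\Z_{\ge0}^k$ with $1\le|\alpha|\le r$ there are planar families $\Phi^\alpha$ and powers $M_\alpha$ of $n$ with the following property. The maps
\begin{equation}\label{eq:model}
\Gamma_{w,u}=G_w\prod_\alpha\Big[(\Phi^\alpha_w)^{-1}\,T_{M_\alpha u^\alpha}\,\Phi^\alpha_w\,T_{-M_\alpha u^\alpha}\Big],\qquad u\in\R^k,
\end{equation}
with the factors ordered by increasing $|\alpha|$, satisfy $\Gamma_{w,u}(v)=G_{w+u}(v)+O(|u|^{r+1})$ as $u\to0$. This holds for each large $n$, locally uniformly in $(v,w)\in\Omega$.
\end{lemma}

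\begin{proof}
Suppose that the factors with $|\alpha|<j$ have been chosen, and that the resulting $\Gamma$ has error $O(|u|^j)$. For $j=1$ this holds with the empty product. On $\Omega$ we then have
\[
E:=\Gamma_{w,u}^{-1}G_{w+u}(v)=v+\sum_{|\alpha|=j}u^\alpha X_\alpha(v,w)+O(|u|^{j+1}).
\]
If $n^b$ exceeds all $M_\alpha$ chosen so far, then $E$ is regular as a function of $(v,w,n^bu)$. So $X_\alpha=\partial_u^\alpha E|_{u=0}/\alpha!$ is tame. Only its first two components can be nonzero, and it is divergence-free on $\Omega$ because $E$ preserves volume in $v$. Hence $X_\alpha=(\partial_2H,-\partial_1H,0,\dots,0)$ on $\Omega$, where
\[
H=\int_0^{x_2}(X_\alpha)_1(x_1,t,x_3,\dots)\,dt-\int_0^{x_1}(X_\alpha)_2(t,0,x_3,\dots)\,dt .
\]
Multiply the tame family $H$ by a fixed cutoff equal to $1$ on $\Omega$.

For a large power $M_\alpha$ of $n$, the map $A(x)=x+H(x)e_2/M_\alpha$ is a regular axial diffeomorphism, and $J_A$ is regular. So $\Phi^\alpha=\mathcal R[\det J_{A^{-1}}]\,A$ is planar. Its second component is $x_2+H/M_\alpha$, and it preserves area in $(x_1,x_2)$. Therefore $(\Phi^\alpha)^{-1}T_t\Phi^\alpha$ is the flow of
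\[
(J_{\Phi^\alpha})^{-1}e_1=(\partial_2\Phi^\alpha_2,-\partial_1\Phi^\alpha_2,0,\dots,0),
\]
which equals $e_1+X_\alpha/M_\alpha$ on $\Omega$. The bracket in \eqref{eq:model} is thus $\id+u^\alpha X_\alpha+O(|u|^{2j})$. Appending these brackets for $|\alpha|=j$ reduces the error to $O(|u|^{j+1})$.
\end{proof}

\begin{proposition}\label{prop:planar}
A planar family has cost at most $C_0(k+1)\binom{r+k}{k}$.
\end{proposition}

\begin{proof}
Fix a compact $K$ and an exponent $a$. Choose a fixed $\Lambda>0$ with $G=\id$ near $K-\Lambda e_2$. Apply Lemma~\ref{lem:taylor} with a cube $\Omega\supset K+[-\Lambda,k\Lambda]e_2$, and choose $b\ge0$ with $n^b\ge M_\alpha$ for all $\alpha$.

\emph{Step 1: gluing the Taylor models.} For $\mathbf u=(u_0,\dots,u_k)\in(\R^k)^{k+1}$ and $\mathbf t\in\R^{k+1}$, put
\[
\mathcal G(x,\mathbf u,\mathbf t)=\Big(\prod_{c=0}^k\Gamma_{w-u_c,u_c}\,S_{t_c}\,\Gamma_{w-u_c,u_c}^{-1}\Big)S_{-\Lambda}(v).
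\]
At $\mathbf u=0$ the product telescopes. So $\mathcal G(x,0,\mathbf t)=G_w(v)$ when $x$ is near $K$ and $\sum_ct_c=\Lambda$.

Lemma~\ref{lem:taylor} gives $\Gamma_{w-u,u}=G_w+O(|u|^{r+1})$ on $\Omega$, and hence the same for the inverses on $G(\Omega)$. Thus $\mathcal G(x,\mathbf u,\mathbf t)-\mathcal G(x,0,\mathbf t)=O(|\mathbf u|^{r+1})$ near $K\times[0,\Lambda]^{k+1}$. Also, $\mathcal G$ is regular as a function of $(x,n^b\mathbf u,\mathbf t)$. Taylor's formula with integral remainder now gives
\[
\mathcal G(x,\mathbf u,\mathbf t)-\mathcal G(x,0,\mathbf t)=\sum_{|\gamma|=r+1}\mathbf u^\gamma\,\mathcal E_\gamma(x,\mathbf u,\mathbf t).
\]
Here $\norm{\mathcal E_\gamma}_{C^r}\le n^{b'}$, for some $b'$, on the set where $x\in K$, $|\mathbf u|\le n^{-b}$ and $\mathbf t\in[0,\Lambda]^{k+1}$.

Take the covering of $\R^k$ of mesh $\delta$, and substitute
\[
u_c(w)=\delta\,\nu_c(w/\delta),\qquad t_c(w)=\Lambda\,\chi_c(w/\delta).
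\]
Let $\tilde G(x)=(\mathcal G(x,\mathbf u(w),\mathbf t(w)),w)$. Each $\mathbf u^\gamma$ contributes $\delta^{r+1}$, and each differentiation loses at most a factor $C/\delta$. So $\norm{\tilde G-G}_{C^r(K)}\le Cn^{b'}\delta$. Take for $1/\delta$ a large integer power of $n$, so that $|\mathbf u|\le n^{-b}$ and this error is below $n^{-a}/2$.

\emph{Step 2: treating all cubes of one color at once.} Fix $c$. Where $t_c(w)\ne0$, the base point $w-u_c(w)$ is the center of a cube. We store the index of this cube in the coordinate $v_2$. On the cubes of color $c$, the vector $q(w)=w/\delta-\nu_c(w/\delta)-\frac c{k+1}\mathbf 1$ has integer entries. Choose an integer $Q=C/\delta$ with $|q_i(w)|\le Q/10$ near $K$, and put
\[
j(w)=\sum_{i=1}^kQ^{i-1}q_i(w).
\]
Let $\rd t$ be a fixed smooth function that vanishes on $[-\frac13,\frac13]$ and for which $\rd t-t$ is $1$-periodic. Define $\bar w:\R\to\R^k$ by
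\[
\bar w_i(j)=\delta\Big(\rd{j/Q^{i-1}}-Q\rd{j/Q^i}+\tfrac c{k+1}\Big).
\]
Then $\bar w$ is bounded by a fixed constant. Moreover, $\bar w(j(w))=w-u_c(w)$ on the cubes of color $c$ near $K$.

Let $B$ be $G$, a $\Phi^\alpha$, or one of their axial factors. Take a fixed $\Lambda'$ so large that all these maps are the identity for $|v_2|\ge\Lambda'/5$. We also require that $|v_2|<\Lambda'/5$ throughout the evaluation of $\tilde G$ near $K$. Define a diffeomorphism $\hat B$ of $\R^d$ by
\[
\hat B=S_{\Lambda'j}\,B_{\bar w(j)}\,S_{-\Lambda'j}\quad\text{on }\{|v_2-\Lambda'j|\le\Lambda'/4\},\quad j\in\Z,
\]
and by the identity elsewhere. This operation respects products and inverses. So $\hat G$ and $\hat\Phi^\alpha$ are volume-preserving products of three axial maps of $\R^d$, and they do not depend on $w$. Let them act on $\R^D$ with $w$ unchanged, and put
\[
V_c=S_{-\Lambda'j(w)}\,\hat G\prod_\alpha\Big[(\hat\Phi^\alpha)^{-1}\,T_{M_\alpha u_c(w)^\alpha}\,\hat\Phi^\alpha\,T_{-M_\alpha u_c(w)^\alpha}\Big]\,S_{\Lambda'j(w)} .
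\]
The map $V_c$ preserves $w$. If $w$ is near the projection of $K$, $t_c(w)\ne0$ and $|v_2|\le\Lambda'/4$, it acts on $v$ as $\Gamma_{w-u_c(w),u_c(w)}$. If $t_c(w)=0$, then $V_cS_{t_c(w)}V_c^{-1}$ is the identity. Therefore
\begin{equation}\label{eq:word}
\tilde G=\Big(\prod_{c=0}^kV_c\,S_{t_c(w)}\,V_c^{-1}\Big)S_{-\Lambda}\qquad\text{near }K .
\end{equation}

\emph{Step 3: passing to elementary shears.} The translations in \eqref{eq:word} read only $w$. They are elementary shears because $k\le d$. Each of $\hat G^{\pm1}$ and $(\hat\Phi^\alpha)^{\pm1}$ is the product of the lifts of its axial factors. In all, \eqref{eq:word} is a product of at most $C_0(k+1)\binom{r+k}k$ shears and lifts.

Call a set of the form $\{|x_2|\le n^{b''},\ |x_i|\le C\text{ for }i\ne2\}$ a \emph{long box}. Each of these factors maps long boxes into long boxes, and its derivatives on a long box are bounded by powers of $n$. Replace each lift by \eqref{eq:klee}. On a long box this changes the lift, in $C^r$, by at most $\epsilon$ times a power of $n$. By Lemma~\ref{lem:size}(i), if $1/\epsilon$ is a large power of $n$, the resulting product of shears is within $n^{-a}/2$ of $\tilde G$ in $C^r(K)$.

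\emph{Step 4: the functions are cheap.} It suffices to show that each function used agrees with a cheap family on any given long box. The functions $t_c$, $M_\alpha u_c^\alpha$ and $j$ are affine combinations of $w$ and fixed periodic functions of $w/\delta$. Since $2k\le D$, Lemma~\ref{lem:size}(ii) applies. It applies also to $\rd\cdot$ and $\bar w$.

The other functions are $h$ and $\bar h$ from Lemma~\ref{lem:klee}, both evaluated on long boxes. Let $B$ be an axial factor or its inverse, and let $g$ be its displacement $B-\id$. The displacement of $\hat B$ is
\[
\omega(v_2/\Lambda')\;g\big(v-\Lambda'\iota\,e_2,\ \bar w(\iota)\big),\qquad\iota=\rd{v_2/\Lambda'} .
\]
Here $\omega$ is a fixed smooth periodic function, equal to $1$ within distance $\frac14$ of $\Z$ and to $0$ beyond distance $\frac13$. On a long box, the argument of $g$ stays in a fixed compact subset of $\R^D$. So the tame family $g$ may be cut off. Both factors are bounded, so their product is a fixed compactly supported smooth function of them. This gives the required cheap family.
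\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\emph{Step 1: smoothing.} Choose concentric cubes $U\Subset U'\Subset U''$ in the domain of $\psi$. Let $\psi_0$ be a smooth embedding that is $C^1$-close to $\psi$ near $U''$. Then $\psi_0^{-1}\psi$ is $C^1$-close to the identity on a fixed neighborhood of $U'$. Cut it off, and apply Proposition~\ref{prop:axial} and Lemma~\ref{lem:basic}(i) to $\psi_0$. This gives
\[
\psi=\Theta\phi\qquad\text{on }U'.
\]
Here $\Theta$ is a product of $C_0D^6$ compactly supported axial maps. The map $\phi$ is of class $C^m$, is the identity outside a compact set, and satisfies $\norm{J_\phi-I}\le\frac14$.

Let $\kappa$ be a smooth kernel, supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,m$. Put $\kappa_n=n^D\kappa(n\,\cdot)$ and $\phi_n=\phi*\kappa_n$. Since $m\ge2$, both $\phi_n$ and $J_{\phi_n}$ are regular. For large $n$ we have $\norm{J_{\phi_n}-I}\le\frac12$, and $\phi_n=\id$ outside a fixed compact set. Moreover,
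\begin{equation}\label{eq:moll}
\norm{\Theta\phi_n-\psi}_{C^r(U)}\le Cn^{r-m}.
\end{equation}

\emph{Step 2: planar factors.} By Lemma~\ref{lem:basic}(iii), $\Theta\phi_n=A_M\cdots A_1$ with $M\le C_0D^6$. The $A_i$ are axial maps supported in a fixed compact set. Their construction shows that $A_i$, $A_i^{-1}$ and $J_{A_i}$ are regular. Put
\[
\rho_i=\det J_{A_M\cdots A_{i+1}},\qquad R_i=\mathcal R[\rho_i],\qquad G_i=R_iA_iR_{i-1}^{-1},
\]
with $\rho_M=1$. By the chain rule, $R_iA_i$ and $R_{i-1}$ have the same Jacobian determinant. So $G_i$ is planar after a permutation of $x_2,\dots,x_D$. By Proposition~\ref{prop:planar}, the family
\[
\psi_n:=G_M\cdots G_1=\Theta\phi_nR_0^{-1}
\]
has cost at most $C_0D^7\binom{r+k}k$.

\emph{Step 3: the volume correction loses no derivative.} We claim that $|\rho_0-1|\le Cn^{-m}$ on a fixed neighborhood of $U$. Put $f=(\phi,J_\phi)\in C^{m-1}$ and $\mathcal F(y,J)=\det J_\Theta(y)\det J$. Then $\rho_0=\mathcal F(f*\kappa_n)$, while $\mathcal F(f)=1$ on $U'$.

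Fix $x$ near $U$, and write $f=P+E$, where $P$ is the Taylor polynomial of degree $m-1$ at $x$. On the ball of radius $1/n$ about $x$ we have $|E|\le Cn^{1-m}$ and $|P-f(x)|\le C/n$. Hence on this ball
\[
1=\mathcal F(f)=\mathcal F(P)+\mathcal F'(f(x))E+O(n^{-m}).
\]
The function $\mathcal F(P)$ has bounded derivatives of order $m$ and equals $1$ at $x$. Convolving with $\kappa_n$ therefore gives $\mathcal F'(f(x))\,(E*\kappa_n)(x)=O(n^{-m})$. Also, $(f*\kappa_n)(x)=f(x)+(E*\kappa_n)(x)$. It follows that
\[
\rho_0(x)=1+O(n^{-m})+O(n^{2-2m})=1+O(n^{-m}),
\]
as claimed.

Consequently $|R_0^{-1}-\id|\le Cn^{-m}$ on $U$, and $g=\psi_n-\Theta\phi_n$ satisfies $\norm g_{C^0(U)}\le Cn^{-m}$. As $g$ is regular, the interpolation inequality $\norm g_{C^r}\le C\norm g_{C^0}^{1-r/j}\norm g_{C^j}^{r/j}$ on $U$ gives $\norm g_{C^r(U)}\le Cn^{r-m+mr/j}$ for all $j>r$. Together with \eqref{eq:moll}, this yields
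\[
\norm{\psi_n-\psi}_{C^r(U)}\le C_\theta\,n^{r-m+\theta}\qquad\text{for every }\theta>0 .
\]

\emph{Step 4: counting weights.} By Step~2 and Lemma~\ref{lem:seven}, $\psi_n$ is within $n^{-m}$ in $C^r(U)$ of a product of $C_0D^7\binom{r+k}k$ modules with cheap controls. By Lemma~\ref{lem:size}(i) and (iii), replacing these controls by networks adds an error of at most $n^{-m}$. The networks have a fixed number $L$ of hidden layers and at most $Cn^{D(1+\theta)}$ nonzero weights in total.

Choose $\theta$ with $m-r-\theta>\beta D(1+\theta)$, and take the largest $n$ with $Cn^{D(1+\theta)}\le W$. This proves the estimate for large $W$. For the remaining $W$, use the identity network and increase $C$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

(i) We count Taylor coefficients, as in Hilbert's classical argument on superpositions of analytic functions. The $r$-jet of a network at $0$ is a polynomial function of the $r$-jets of its controls along the orbit of $0$. A control has at most $D-1$ components and reads at most $d$ variables. So the jets of $\Psi_N$ lie in a finite union of polynomial images of $\R^P$, where $P=N(D-1)\binom{d+r}r$. This union is semialgebraic of dimension at most $P$, and so is its closure $\mathcal J$ \citep[Section 2.8]{bcr}.

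The divergence-free polynomial fields $X$ of degree at most $r$ form a vector space of dimension at least $(D-1)\binom{D+r}r>P$. For small $X$, the time-one map $\exp X$ lies in $\mathcal V^\infty$. The map sending $X$ to the $r$-jet of $\exp X$ at $0$ is smooth. Its differential at $X=0$ sends a field to its own $r$-jet, so the map is an embedding near $0$. Hence the preimage of $\mathcal J$ is a null set there. For $X$ outside this set, $\dist_r(\exp X,\Psi_N)>0$.

\smallskip
(ii) We adapt the VC-dimension argument of \citet{yar} to volume-preserving targets. Let $X$ be a smooth divergence-free field, compactly supported in the open unit ball and equal to $e_1$ on the ball of radius $\frac12$. Choose disjoint cubes $U_l\subset U$ for $l\ge2$.

For small $h$, take a grid $Y\subset U_l$ of spacing $(r+2)h$ with $|Y|\asymp_l h^{-D}$, at distance at least $(r+1)h$ from $\partial U_l$. Given signs $\varepsilon_y=\pm1$, define on the ball of radius $h$ about each $y\in Y$
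\[
\psi(x)=y+h\exp\big(\varepsilon_yh^{m-1}X/l\big)\Big(\frac{x-y}h\Big),
\]
and put $\psi=\id$ on the rest of $U_l$. Then $\norm{\psi-\id}_{C^m(U_l)}\le C/l$.

For a map $F$, let $\Delta F$ be the $r$-th forward difference, with step $he_1$, of the first component of $F-\id$. Then
\[
\Delta\psi(y)=(-1)^r\varepsilon_y\,h^m/l,\qquad|\Delta\psi(y)-\Delta F(y)|\le h^r\norm{\psi-F}_{C^r(U)} .
\]
For $F\in\Psi_{l,l,W}$, the function $\Delta F$ is computed by a network with at most $C_l$ layers and $C_lW$ nonzero weights. There are at most $(C_lW)^{C_lW}$ such architectures. By \citet{bmm}, an architecture with a fixed piecewise polynomial activation, a bounded number of layers and $W'$ parameters has VC-dimension $O(W'\log W')$. By Sauer's lemma, the sets $\{y\in Y:\Delta F(y)>0\}$ therefore number at most $\exp(C_lW\log W\log|Y|)$.

Put $W_l=\lfloor h^{-D+1/l}\rfloor$. For sufficiently small $h=h_l\le e^{-l}$, this count with $W=W_l$ is below $2^{|Y|}$. Choose signs for which $\{y:\Delta\psi(y)>0\}$ is not among these sets. Then
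\[
\dist_r(\psi,\Psi_{l,l,W_l})\ge h_l^{m-r}/l .
\]
Do this in every $U_l$, and let $\psi=\id$ elsewhere. The displacements have disjoint supports and their $C^m$-norms tend to $0$, so $\psi\in\mathcal V^m$. For $\beta>(m-r)/D$ we have $W_l^\beta h_l^{m-r}/l\to\infty$. Since $\Psi_{N,L,W}\subset\Psi_{l,l,W}$ for large $l$, the proof is complete. \qed

\section{Summary}\label{sec:sum}

In dimension at least three, the depth of a universal measure-preserving network is governed by the number $r$ of derivatives and the size $k$ of the smaller block. Its exact order is $r^k$. The lower bound counts Taylor coefficients, and the upper bound spends a bounded number of modules on each monomial in $k$ variables. At this depth the approximation exponent is $(m-r)/D$, as for unconstrained networks.

Three questions remain. The dependence of $N_r(D,s)$ on $D$ has not been determined. Theorem~\ref{thm:upper} covers every exponent below $(m-r)/D$ but not the endpoint, and the number of hidden layers in the controls depends on the exponent. Finally, the proof does not extend to planar or symplectic networks, because Lemma~\ref{lem:klee} needs a spare coordinate to absorb changes of volume.

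\end{document}
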